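\documentclass[12pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[authoryear,round]{natbib}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{remark}[theorem]{Remark}
\newtheorem{assumption}{Assumption}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\renewcommand{\P}{\mathbb{P}}
\newcommand{\ind}{\mathbf{1}}
\newcommand{\calX}{\mathcal{X}}
\newcommand{\fhat}{\widehat f}
\newcommand{\Fhat}{\widehat F}
\newcommand{\qhat}{\widehat q}
\newcommand{\shat}{\widehat\sigma}
\newcommand{\phat}{\widehat\varphi}
\newcommand{\Ybar}{\overline Y}
\newcommand{\data}{\mathrm{data}}
\DeclareMathOperator{\Var}{Var}

\title{Tuning-Free Conditional Inference for Additive Monotone Models\\ and Other Cube-Root Problems}
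\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We construct a pivot for the least squares estimator (LSE) in additive monotone models that is valid at every resolution of a fixed lattice design. The construction keeps the part of the data that is odd under reflection about the point of interest and replaces the even part by fresh noise. The resulting intervals are centered at the LSE, use neither tuning parameters nor sample splitting, and have asymptotically exact coverage and rate-optimal length. This includes the critical resolution $n^{1/3}$ and answers both inference questions left open by Ren (2026). The only local condition is that the left and right increments of the component are nonzero and asymptotically equal. The rate of convergence may be unknown, and no limiting distribution is assumed to exist. For Gaussian errors with known variance and a smooth component with positive derivative, the coverage error is $O(n^{-2/3})$ in all regimes. We show that a Lipschitz condition alone does not permit uniformly exact intervals of optimal length. The same principle gives tuning-free, asymptotically exact and rate-adaptive confidence regions for a class of M-estimators that includes the maximum score estimator.
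\end{abstract}

\noindent\textbf{Keywords:} isotonic regression, additive model, fixed lattice design, conditional inference, cube-root asymptotics, maximum score.

\section{Introduction}

A shape constraint allows a regression function to be estimated without choosing a bandwidth or a penalty. This advantage is often lost at the inference stage. The limiting law of a monotone least squares estimator involves a derivative of the unknown function, and the ordinary bootstrap does not reproduce that law. The same difficulty affects the M-estimators with cube-root rates studied by \citet{kim1990}.

We consider first the additive monotone model of \citet{bacchetti1989},
\begin{equation}\label{model}
Y_i=\mu^*+f_1^*(x_{i,1})+\cdots+f_d^*(x_{i,d})+\varepsilon_i,\qquad i=1,\dots,n.
\end{equation}
Each $f_j^*$ is nondecreasing on $[0,1]$ and sums to zero over the design. The errors are i.i.d.\ from a fixed law with mean zero and variance $\sigma^2\in(0,\infty)$. The design is a Cartesian lattice with $n_j$ levels along coordinate $j$. Let $(\widehat\mu,\fhat_1,\dots,\fhat_d)$ be the LSE under the same constraints.

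For $n_j=n^{\beta_j}$ and an interior design point $x_0$ with $f_j^{*\prime}(x_{0,j})>0$, \citet{ren2026} proved that
\begin{equation}\label{ren}
w_{n,j}^{-1}\{\fhat_j(x_{0,j})-f_j^*(x_{0,j})\}\rightsquigarrow\mathbb D_j,
\qquad w_{n,j}=n^{-1/3}\wedge n^{-(1-\beta_j)/2}.
\end{equation}
The limit is Gaussian for $\beta_j<1/3$ and a scaled Chernoff variable for $\beta_j>1/3$. For $\beta_j=1/3$ it is a functional of a random walk with parabolic drift. Ren showed that the block-size normalization of \citet{deng2021} is pivotal for $\beta_j>1/3$ but not for $\beta_j=1/3$, and asked two questions. Does the LSE admit a pivotal interval in the critical regime? Is there a valid, rate-optimal procedure that need not be told the regime?

Both answers are yes. The block-size pivot rests on Brownian scaling, which a lattice destroys. Reflection about $x_{0,j}$ survives on the lattice, and it is enough to remove the unknown local shape of the function altogether.

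\subsection{Related work}

The ordinary bootstrap is inconsistent under cube-root asymptotics \citep{abrevaya2005,sen2010}. Subsampling \citep{delgado2001} repairs this at the price of a subsample size. The reshaped bootstrap of \citet{cattaneo2020,cattaneo2024} requires an estimate of the local drift, and its flatness-robust version requires an upper bound on the order of flatness. For current status data on a grid, \citet{tang2012} found three regimes analogous to those in \eqref{ren} and gave an adaptive procedure with estimated nuisance parameters.

Tuning-free pivots for monotone functions include the likelihood ratio statistic of \citet{banerjee2001} and the statistic of \citet{deng2021}. Their critical values are tied to a Brownian limit and to the order of flatness in the sense of \citet{wright1981}. \citet{cai2013} constructed conservative intervals for Gaussian models that are valid for all monotone functions and have locally optimal length. They use differences between right and left averages to select a window.

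The closest work is the HulC method of \citet{kuchibhotla2024}, which splits the sample and reports the range of the subsample estimators. It is tuning-free and needs only asymptotic median unbiasedness. \citet{mallick2023} verified this property for isotonic regression when the covariate has a density and the rescaled increments of the regression function converge to an odd function. The use of local symmetry for inference in this problem is thus due to these authors. HulC uses symmetry to determine the law of the sign of the error. We use it to recover the whole conditional law of the error of the full-sample estimator.

Removing a nuisance parameter by conditioning is classical \citep[Chapter~4]{lehmann2005}, and \citet{andrews2016} applied the idea to a functional nuisance parameter in moment models. Our method is also related to randomization tests under approximate symmetry \citep{romano1990,canay2017}. We are not aware of an earlier use of the odd--even decomposition to resample cube-root estimators.

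\subsection{Our contributions}

The first contribution is a pivot for the LSE. We define a distribution function $\Fhat_j$, computed from the data by univariate isotonic regressions, such that
\[
\Fhat_j\big(|\fhat_j(x_{0,j})-f_j^*(x_{0,j})|\big),\qquad j=1,\dots,d,
\]
converge jointly to independent uniform variables (Theorem~\ref{thm-pivot}). The lattice sizes may diverge at any rates. The components may have any unknown order of flatness, and their rescaled increments need not converge. The resulting intervals shrink at the local minimax rate (Theorem~\ref{thm-ci}).

The second is a finite-sample theory for Gaussian errors. The pivot is exact for odd components on symmetric lattices. For every monotone component, its error is bounded by a quantity that is quadratic in the local asymmetry, plus a localization term (Theorem~\ref{thm-finite}). For smooth components with positive derivative, this gives a coverage error of $O(n^{-2/3})$. For comparison, \citet{han2022} bound the error of the Chernoff approximation, with the derivative known, by $n^{-1/3}$ up to logarithms. Proposition~\ref{prop-impossible} shows that no method can dispense with a local condition beyond Lipschitz continuity.

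The third concerns M-estimation. We test a value $\theta$ by reflecting the criterion function of each observation about $\theta$ with probability one half. Inverting the test gives an asymptotically exact confidence region whose diameter has the order of the estimation error (Theorem~\ref{thm-M}). The procedure is the same for root-$n$ and cube-root estimators, and it requires no Hessian, covariance kernel or rate.

Section~\ref{sec-pivot} defines the pivot and gives its distribution theory. Section~\ref{sec-inference} treats confidence intervals, Section~\ref{sec-M} treats M-estimators, and Section~\ref{sec-discussion} lists limitations. Proofs are in Appendices~\ref{app-pivot}--\ref{app-M}, and technical lemmas are in Appendix~\ref{app-tech}.

\subsection{Notation}

For a vector $z$ indexed by a finite interval of integers containing $0$, let $T(z)$ be the value at $0$ of its isotonic regression. The \emph{block} of $z$ is the set of indices at which the fit equals $T(z)$. We write $n_{-j}=n/n_j$. The $j$th \emph{main effect} is $\varphi_j=\mu^*+f_j^*$, and its LSE is $\phat_j=\widehat\mu+\fhat_j$. Weak convergence is denoted by $\rightsquigarrow$. The constant $C$ is absolute unless stated otherwise and may change between lines.

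\section{Pivotal distributions under the fixed lattice design}\label{sec-pivot}

\begin{assumption}\label{ass-design}
The design is $\calX=\prod_{l=1}^d\{k/n_l:k=1,\dots,n_l\}$ with $d\ge2$, and $x_0\in\calX\cap(0,1)^d$ is fixed. In asymptotic statements, $\min_l n_l\to\infty$.
\end{assumption}

\begin{assumption}\label{ass-odd}
For each $j$, we have $f_j^*(x_{0,j}-h)<f_j^*(x_{0,j})$ for all small $h>0$, and
\[
\lim_{h\downarrow0}\frac{f_j^*(x_{0,j}+h)-f_j^*(x_{0,j})}{f_j^*(x_{0,j})-f_j^*(x_{0,j}-h)}=1 .
\]
\end{assumption}

Assumption~\ref{ass-odd} holds whenever $f_j^*$ has a nonzero derivative of some order at $x_{0,j}$, because monotonicity forces the first such order to be odd. It also holds for the local shapes $\operatorname{sign}(y)|y|^\alpha$, $\operatorname{sign}(y)e^{-1/|y|}$ and $y(2+\sin\log|y|)$, where $y$ is the signed distance from $x_{0,j}$.

Fix $j$, and write $x=x_{0,j}$ and $f=f_j^*$. Let $\Ybar_i$ be the mean of the $n_{-j}$ responses whose $j$th coordinate is $x+i/n_j$. Its expectation is $\varphi_j(x+i/n_j)$. Centered functions of different coordinates are orthogonal on a lattice. Hence $\widehat\mu$ is the overall mean and $\phat_j$ is the isotonic regression of the strip means $(\Ybar_i)$ \citep[Lemma~3.1]{guntuboyina2018}.

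Let $K$ be the largest integer for which both $x\pm K/n_j$ are levels of the design. Let $\shat>0$ estimate $\sigma$, and draw independent standard normal variables $\zeta_0,\dots,\zeta_K$. The \emph{reflected sample} is
\begin{equation}\label{reflect}
Y_0^\circ=\frac{\shat\,\zeta_0}{\sqrt{n_{-j}}},\qquad
Y^\circ_{\pm i}=\pm\frac{\Ybar_i-\Ybar_{-i}}{2}+\frac{\shat\,\zeta_i}{\sqrt{2n_{-j}}},\quad 1\le i\le K.
\end{equation}
Define
\begin{equation}\label{Fhat}
\Fhat_j(t)=\P\{|T(Y^\circ)|\le t\mid\data\},\qquad t\ge0.
\end{equation}
By Lemma~\ref{lem-root}, $\Fhat_j$ is continuous and strictly increasing.

To state the result uniformly in the components, put
\[
\Delta(h)=f(x+h)-f(x-h),\qquad A(h)=f(x+h)+f(x-h)-2f(x),
\]
and define
\begin{equation}\label{scale}
m_j=\min\big\{t\in\{1,2,\dots\}:\ t>K\ \text{ or }\ t\,n_{-j}\Delta(t/n_j)^2\ge\sigma^2\big\},
\qquad \rho_{n,j}=\frac{\sigma}{\sqrt{m_jn_{-j}}}.
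\end{equation}
The integer $m_j$ is the number of strips at which the variation of $f$ overtakes the noise. Neither $m_j$ nor $\rho_{n,j}$ is used by the procedure. We call a sequence of components \emph{locally odd} if
\begin{equation}\label{locodd}
\frac{K}{m_j}\to\infty\qquad\text{and}\qquad
\max_{1\le i\le Mm_j}\frac{|A(i/n_j)|}{\Delta(i/n_j)+\rho_{n,j}}\to0\quad\text{for every fixed }M\ge1 .
\end{equation}

\begin{theorem}\label{thm-pivot}
Let Assumption~\ref{ass-design} hold, and let $\shat\to\sigma$ in probability. Suppose that Assumption~\ref{ass-odd} holds or, more generally, that the components depend on $n$ and satisfy \eqref{locodd}. Then
\[
\Big(\Fhat_j\big(|\fhat_j(x_{0,j})-f_j^*(x_{0,j})|\big)\Big)_{j=1}^d\rightsquigarrow\mathrm{Unif}\big([0,1]^d\big).
\]
The same holds with $\phat_j-\varphi_j$ in place of $\fhat_j-f_j^*$.
\end{theorem}

The theorem does not say that $\Fhat_j$ estimates the sampling distribution of the absolute error. It approximates the conditional distribution given the differences $\Ybar_i-\Ybar_{-i}$. For a locally odd function these differences carry the unknown local shape, while the sums $\Ybar_i+\Ybar_{-i}$ carry only the level and noise.

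\begin{remark}
Since the theorem holds along sequences, the convergence is uniform over any class in which every sequence satisfies \eqref{locodd}. One example is the class of components whose derivatives have a common positive lower bound and a common modulus of continuity.

For $\shat^2$ one may take the mean squared residual of the unconstrained additive fit. It does not depend on the components. It differs from $n^{-1}\sum_i\varepsilon_i^2$ by a nonnegative term with mean at most $\sigma^2\sum_ln_l/n$, so it is consistent.
\end{remark}

We next give a finite-sample bound. Define
\begin{gather*}
\overline A(h)=\sup_{0\le y\le h}|A(y)|,\qquad
\gamma(h)=\min_{\pm}\big|f(x\pm 2h/3)-f(x\pm h/3)\big|,\\
\eta(h)=\exp\Big\{-\frac{nh\,\gamma(h)^2}{96\sigma^2}\Big\},\qquad h_l=\frac{2^l}{n_j}.
\end{gather*}

\begin{theorem}\label{thm-finite}
Let Assumption~\ref{ass-design} hold, let the errors be Gaussian, and take $\shat=\sigma$. Put $U=\Fhat_j(|\phat_j(x)-\varphi_j(x)|)$.
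\begin{enumerate}
\item[(a)] If $n_j=2K+1$ and $A(i/n_j)=0$ for $1\le i\le K$, then $U$ is exactly uniform on $[0,1]$.
\item[(b)] For every nondecreasing $f$ and every integer $L\ge0$ with $2^L\le K$,
\[
\sup_{0\le u\le1}|\P(U\le u)-u|\le
8\sum_{l=0}^{L-1}\eta(h_l)\min\Big\{1,\frac{nh_l\,\overline A(2h_l)^2}{\sigma^2}\Big\}+8\,\eta(h_L).
\]
\end{enumerate}
\end{theorem}

\begin{corollary}\label{cor-rate}
In the setting of Theorem~\ref{thm-finite}, suppose that
\[
f(x+y)-f(x)=c\operatorname{sign}(y)|y|^\alpha+O(|y|^{\alpha+\nu})\qquad(y\to0)
\]
for some $c,\alpha,\nu>0$. There are $C_0$ and $N_0$, depending only on $(f,x,\sigma,\nu)$, such that on every lattice with $n_j\ge N_0$,
\[
\sup_{0\le u\le 1}|\P(U\le u)-u|\le C_0\,n^{-2\nu/(2\alpha+1)}.
\]
In particular, the bound is $C_0n^{-2/3}$ if $f$ is twice differentiable at $x$ and $f'(x)>0$.
\end{corollary}

\section{Statistical inference}\label{sec-inference}

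\subsection{Confidence intervals in all regimes}

For $\delta\in(0,1)$, let $\qhat_j=\Fhat_j^{-1}(1-\delta)$ and
\begin{equation}\label{ci}
\mathcal I_{n,j}=\big[\fhat_j(x_{0,j})-\qhat_j,\ \fhat_j(x_{0,j})+\qhat_j\big].
\end{equation}
The interval for the main effect is $\widehat\mu+\mathcal I_{n,j}$. Theorem~\ref{thm-finite} and Corollary~\ref{cor-rate} bound its coverage error.

\begin{theorem}\label{thm-ci}
Let Assumption~\ref{ass-design} hold, and let $\shat\to\sigma$ in probability.
\begin{enumerate}
\item[(a)] Under the conditions of Theorem~\ref{thm-pivot}, $\P\{f_j^*(x_{0,j})\in\mathcal I_{n,j}\}\to1-\delta$. All $d$ intervals cover simultaneously with probability tending to $(1-\delta)^d$.
\item[(b)] For every sequence of nondecreasing components, $\qhat_j=O_p(\rho_{n,j})$. Conversely, for every model \eqref{model} there is another such model whose value of $\varphi_j(x_{0,j})$ differs by $\rho_{n,j}/2$ and whose mean vector is within Euclidean distance $\sigma/2$.
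\item[(c)] In the setting of \eqref{ren}, $\rho_{n,j}\asymp w_{n,j}$ for every $\beta_j$. If moreover $\shat=\sigma$, and $c_\delta$ is the $(1-\delta)$-quantile of $|\mathbb D_j|$, then
\[
\limsup_{n\to\infty}\ \E\,\qhat_j/w_{n,j}\le c_\delta+\delta^{-1}\E\big(|\mathbb D_j|-c_\delta\big)_+ .
\]
\end{enumerate}
\end{theorem}

Under Gaussian errors the two models in (b) cannot be distinguished consistently, so $\rho_{n,j}$ is the local minimax rate. Part (c) compares \eqref{ci} with the oracle interval, which knows the regime and the derivative and has half-width $c_\delta w_{n,j}$. The cost of knowing neither is at most the replacement of the quantile of $|\mathbb D_j|$ by the mean beyond that quantile.

\begin{remark}[Computation]
Draw $B$ reflected samples and use the $r$th smallest value of $|T(Y^\circ)|$ as the half-width. This takes $O(Bn_j)$ operations once the strip means are known. Given the data, the number of draws below the absolute error is binomial with parameters $B$ and $U$, where $U$ is the pivot. The coverage is therefore the mean of a monotone $[0,1]$-valued function of $U$. It differs from $r/(B+1)$ by at most $\sup_u|\P(U\le u)-u|$, for every $B$.
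\end{remark}

\subsection{Limits of exact inference}

\begin{remark}[Conditioning is forced]
In the setting of Theorem~\ref{thm-finite}(a), consider any interval computed from the strip means whose coverage of $\varphi_j(x)$ is exactly $1-\delta$ for all odd monotone components. For fixed $\varphi_j(x)$, the differences $\Ybar_i-\Ybar_{-i}$ are sufficient. They are also complete, since their Gaussian mean ranges over a cone with nonempty interior. The interval therefore has conditional coverage $1-\delta$ given the differences. In particular, up to null sets, $\qhat_j$ is the only function of the differences that gives an exact interval centered at the LSE.
\end{remark}

Let $\mathcal L$ be the class of functions on $[0,1]$ whose difference quotients all lie in $[1/2,2]$. Sequences in $\mathcal L$ need not be locally odd. The next result shows that uniform exactness over $\mathcal L$ is incompatible with the optimal rate.

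\begin{proposition}\label{prop-impossible}
Let Assumption~\ref{ass-design} hold with Gaussian errors and $n_j/n^{1/3}\to\infty$. Let $J_n$ be any intervals such that $\P\{\varphi_j(x)\in J_n\}\to1-\delta$ uniformly over $\varphi_j\in\mathcal L$. Then, when $\varphi_j$ is the identity function,
\[
\P\{\varphi_j(x)+cn^{-1/3}\in J_n\}\to1-\delta\quad\text{for every }c\in\R,
\]
and $n^{1/3}\,\E\,\mathrm{length}(J_n)\to\infty$.
\end{proposition}

\section{Further examples: M-estimation}\label{sec-M}

Let $X_1,\dots,X_n$ be i.i.d., let $\Theta\subset\R^p$, and let $\mathbb M_n(\theta)=n^{-1}\sum_ig(X_i,\theta)$. All suprema below are assumed measurable. Draw independent uniform signs $\epsilon_1,\dots,\epsilon_n\in\{-1,1\}$, and define
\[
p_n(\theta)=\P\Big\{\sup_{s:\,\theta\pm s\in\Theta}\ \frac1n\sum_{i=1}^ng(X_i,\theta+\epsilon_is)\ \ge\ \sup_{\Theta}\mathbb M_n\ \Big|\ \data\Big\}.
\]
The confidence region is $\mathcal C_n=\{\theta\in\Theta:p_n(\theta)>\delta\}$. It contains every maximizer of $\mathbb M_n$.

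As a function of $s$, the randomized criterion has the same even part as $\mathbb M_n(\theta+s)$, and only its odd part is resampled. The parities are opposite to those in \eqref{reflect} because a criterion function corresponds to a cumulative sum of the data.

\begin{assumption}\label{ass-M}
The point $\theta_0$ is interior to $\Theta$. There are $\kappa\in(0,1]$ and $a>\kappa$ such that the following hold with $r_n=n^{1/(2(a-\kappa))}$.
\begin{enumerate}
\item[(i)] For some $c>0$, $\ \sup_{\theta\in\Theta}\{\mathbb M_n(\theta)-\mathbb M_n(\theta_0)+c|\theta-\theta_0|^a\}=O_p(r_n^{-a})$.
\item[(ii)] In the topology of uniform convergence on compact sets,
\[
r_n^a\{\mathbb M_n(\theta_0+s/r_n)-\mathbb M_n(\theta_0)\}\rightsquigarrow G(s)-\Psi(s).
\]
Here $\Psi$ is continuous, and $G$ is a continuous centered Gaussian process with $G(0)=0$ and $\Var\{G(s)-G(t)\}=\Lambda(s-t)$, which is positive for $s\ne t$. For all real $u$, $\Psi(us)=|u|^a\Psi(s)$ and $\Lambda(us)=|u|^{2\kappa}\Lambda(s)$.
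\end{enumerate}
\end{assumption}

\begin{theorem}\label{thm-M}
Under Assumption~\ref{ass-M}, $p_n(\theta_0)\rightsquigarrow\mathrm{Unif}[0,1]$, so that $\P(\theta_0\in\mathcal C_n)\to1-\delta$. Moreover,
\[
\sup_{\theta\in\mathcal C_n}|\theta-\theta_0|=O_p(r_n^{-1}).
\]
\end{theorem}

Assumption~\ref{ass-M} concerns only the original criterion, and none of $a,\kappa,\Psi,\Lambda$ enters the procedure. Regular M-estimators correspond to $(a,\kappa)=(2,1)$.

The cube-root class corresponds to $(a,\kappa)=(2,1/2)$. There the convergence in (ii), with quadratic $\Psi$, is the conclusion of Theorem~1.1 of \citet{kim1990}. Their Lemma~4.1 bounds the centered increment of the criterion near $\theta_0$ by $\varepsilon|\theta-\theta_0|^2+O_p(n^{-2/3})$, for any $\varepsilon>0$. This gives (i) when $\Psi$ is positive definite, $\Theta$ is bounded, and $\mathbb M_n$ converges uniformly to a function with a well-separated maximum. The limit process has the required stationary increments for the mode estimator of \citet{chernoff1964} and the maximum score estimator of \citet{manski1975}.

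Pointwise inference in other monotone models can be put in the same form. For increasing regression under a random design, including current status data, the hypothesis $f(x_0)=t$ is tested by $p_n(x_0)$ with $g((X,Y),\theta)=(t-Y)\ind\{X\le\theta\}$. For a decreasing density, take $g(X,\theta)=\ind\{X\le\theta\}-t\theta$. The set of accepted $t$ has asymptotic coverage $1-\delta$ whenever Assumption~\ref{ass-M} holds at the true $t$.

\section{Discussion}\label{sec-discussion}

Reflection replaces scaling as the source of a pivot. As a result, one procedure covers all lattice resolutions and all orders of flatness, and the same principle applies to M-estimation.

The results have four limitations. First, \eqref{ci} is not claimed to be valid at kinks, at asymmetric jumps, or off the center of a flat piece. Proposition~\ref{prop-impossible} shows that some restriction is the price of uniform exactness, and conservative intervals such as those of \citet{cai2013} remain appropriate in these cases. Second, the finite-sample bounds concern main effects under Gaussian errors with known variance. For other errors we prove convergence without a rate. Third, Theorem~\ref{thm-M} concerns the whole parameter vector, and projections of $\mathcal C_n$ may be conservative for single coordinates. Fourth, we report no simulations.

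\appendix

\section{Proof of Theorem~\ref{thm-pivot}}\label{app-pivot}

We show that the LSE and any fixed number of reflected fits are asymptotically exchangeable and have no ties. We first localize the fits, then treat bounded and diverging $m_j$ separately, and finally combine the coordinates.

Assumption~\ref{ass-odd} implies \eqref{locodd}. Indeed, for small fixed $h>0$ and $t=\lceil hn_j\rceil$, we have $t\,n_{-j}\Delta(t/n_j)^2\ge hn\Delta(h)^2\to\infty$. Thus $m_j/n_j\to0$, while $K/n_j\to x\wedge(1-x)>0$. Also $A(h)/\Delta(h)\to0$ as $h\downarrow0$. So we assume \eqref{locodd} from now on.

Fix $j$ and write $m=m_j$. Normalize the strip means as
\[
Z_i=\sqrt{n_{-j}}\,\{\Ybar_i-\varphi_j(x)\}/\sigma=\theta_i+\xi_i .
\]
The sequence $\theta_i$ is nondecreasing with $\theta_0=0$, and the $\xi_i$ are i.i.d.\ with mean zero and variance one. Put $\Delta_i=\theta_i-\theta_{-i}$ and $A_i=\theta_i+\theta_{-i}$. By \eqref{scale} and \eqref{locodd}, for large $n$,
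\begin{equation}\label{normalized}
\Delta_{m-1}\le\sqrt{2/m},\qquad \Delta_m\ge m^{-1/2},\qquad
\max_{i\le Mm}\frac{|A_i|}{\Delta_i+m^{-1/2}}\to0 .
\end{equation}
The first inequality holds without \eqref{locodd}.

Let $Z^0=Z$. Let $Z^1,Z^2,\dots$ be conditionally independent copies of $\sqrt{n_{-j}}\,Y^\circ/\sigma$. Then $Z^b=\theta^b+\xi^b$, where for $b\ge1$ we have $\theta^b_0=0$, $\xi_0^b=(\shat/\sigma)\zeta_0^b$, and
\[
\theta^b_{\pm i}=\pm\frac{\Delta_i}{2},\qquad
\xi^b_{\pm i}=\pm\frac{\xi_i-\xi_{-i}}2+\frac{\shat}{\sigma}\frac{\zeta_i^b}{\sqrt2}.
\]
Every $\theta^b$ is nondecreasing and has the same differences $\Delta_i$. On the event $\{\shat\le2\sigma\}$, each one-sided partial sum of $\xi^b$ is a combination, with bounded coefficients, of at most three sums covered by Lemma~\ref{lem-max}. The first three bounds of that lemma therefore apply to it on this event, with larger constants. Write $T_b=T(Z^b)$, and let $T_{b,t}$ be the fit computed from the indices $|i|\le t$.

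It suffices to prove the theorem along a further subsequence of any given subsequence. We may therefore assume that $m$ is constant or that $m\to\infty$.

If $m$ is constant, the central limit theorem applies within each strip, since $n_{-j}\to\infty$. In the sense of finite-dimensional distributions, jointly in $b\ge0$,
\begin{equation}\label{noise1}
\xi_0^b\rightsquigarrow V_0^b,\qquad \xi^b_{\pm i}\rightsquigarrow (V_i^b\pm W_i)/\sqrt2,
\end{equation}
where all $V_i^b$ and $W_i$ are independent standard normal variables. If $m\to\infty$, Donsker's theorem for the underlying errors gives, jointly and uniformly on compact sets,
\begin{equation}\label{noise2}
m^{-1/2}\sum_{i=1}^{\lfloor ms\rfloor}\xi^b_{\pm i}\rightsquigarrow\{V^b(s)\pm W(s)\}/\sqrt2,
\end{equation}
where $W,V^0,V^1,\dots$ are independent standard Brownian motions. In both displays, $V^0$ and $W$ are the normalized sum and difference of the independent right and left limits of the original noise.

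\subsection{Localizing the estimators}

\begin{proposition}\label{prop-local}
For each $b\ge0$, $\ \lim_{M\to\infty}\limsup_{n}\P(T_b\ne T_{b,Mm})=0$.
\end{proposition}

\begin{proof}
We drop the superscript $b$ and work on $\{\shat\le2\sigma\}$. Let $\lambda\ge2$ be an integer and $v=\lambda^8m$. By Lemma~\ref{lem-root}, it suffices to show that the block is unlikely to contain $2v$ or $-2v$ when $\lambda$ is large. The two cases are symmetric, and we treat $2v$.

Put $c=\theta_v-\lambda^{-3}m^{-1/2}$. By the max--min formula, the fit at $2v$ is at least
\[
\min_{k\ge v}\frac1k\sum_{i=v+1}^{v+k}Z_i\ \ge\ \theta_v-\sup_{k\ge v}\frac1k\Big|\sum_{i=v+1}^{v+k}\xi_i\Big|.
\]
By Lemma~\ref{lem-max}, this is at least $c$ outside an event of probability $C/\lambda^2$. If also the block contains $2v$, then $T(Z)\ge c$, and Lemma~\ref{lem-root} gives
\begin{equation}\label{LR}
\max_{k\ge1}\sum_{i=0}^{k-1}(Z_{-i}-c)\ \ge\ \max_{r\ge0}\sum_{i=1}^r(c-Z_i).
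\end{equation}

We first bound the left side. We have $\theta_{-i}-\theta_v\le0$ for all $i\ge0$, and $\theta_{-i}-\theta_v\le-\Delta_m\le-m^{-1/2}$ for $i\ge m$. Hence
\[
\sum_{i=0}^{k-1}(\theta_{-i}-c)\le\sqrt m-\frac{k}{2\sqrt m}.
\]
Apply the first bound of Lemma~\ref{lem-max} for $k\le\lambda m$ and the second for $k\ge\lambda m$. This shows that the left side of \eqref{LR} is at most $2\lambda\sqrt m$ outside an event of probability $C/\lambda$.

On the right side, $\sum_{i=1}^r(c-\theta_i)\ge-\lambda\sqrt m$ for $r\le\lambda^4m$. Therefore
\[
\P(\text{the block contains }2v)\le\frac C\lambda+
\P\Big\{\max_{r\le\lambda^4m}\sum_{i=1}^r(-\xi_i)\le3\lambda\sqrt m\Big\}+o(1).
\]
By \eqref{noise1} or \eqref{noise2}, the limit superior of the last probability is at most the corresponding probability for a standard Gaussian walk or for Brownian motion. That probability tends to zero as $\lambda\to\infty$, because the threshold is $3/\lambda$ times the square root of the time horizon.
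\end{proof}

In the next two subsections we fix positive integers $M$ and $B$ and prove the following statement along a subsequence that does not depend on them:
\begin{equation}\label{claim}
\begin{gathered}
\sqrt m\,(T_{0,Mm},\dots,T_{B,Mm})\rightsquigarrow(\tau_0,\dots,\tau_B),\\
\text{where, given $W$, the $\tau_b$ are i.i.d.\ with an atomless law.}
\end{gathered}
\end{equation}

\subsection{Exchangeability for bounded $m$}

Pass to a subsequence along which $\Delta_i/2\to\psi_i\in[0,\infty]$ for every $i\ge1$. Since $\pm\theta_{\pm i}=(\Delta_i\pm A_i)/2$, \eqref{normalized} gives $\theta^b_{\pm i}\to\pm\psi_i$ for every $b$, including $b=0$.

By \eqref{noise1} and the continuity in Lemma~\ref{lem-root}, the $T_{b,Mm}$ converge jointly to the fits of the vectors with central entry $V_0^b$ and other entries $\pm\psi_i+(V_i^b\pm W_i)/\sqrt2$. These vectors are i.i.d.\ given $W=(W_i)$. Each fit is strictly increasing in $V_0^b$, so its conditional law has no atoms. This proves \eqref{claim}.

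\subsection{Exchangeability for diverging $m$}

By Helly's selection theorem, we may assume that $\sqrt m\,\Delta_{\lceil ms\rceil}/2\to\psi(s)\in[0,\infty]$ for all $s>0$, with $\psi$ nondecreasing. By \eqref{normalized}, $\psi\le1$ on $(0,1)$, and $\pm\sqrt m\,\theta^b_{\pm\lceil ms\rceil}\to\psi(s)$ for both signs and every $b\ge0$. Let
\[
s_*=\sup\{s:\psi(s)<\infty\}\ge1,\qquad \Psi(s)=\int_0^s\psi,\qquad I=[0,M\wedge s_*).
\]
Each drift $\Psi_n(s)=\pm m^{-1/2}\sum_{i=1}^{\lfloor ms\rfloor}\theta^b_{\pm i}$ is nondecreasing. It converges to $\Psi$ uniformly on compact subsets of $[0,s_*)$ and diverges for $s>s_*$.

Consequently, if $y_n\to y$ uniformly on $[0,M]$ and $y$ is continuous, then
\begin{equation}\label{supconv}
\sup_{[0,M]}(y_n-\Psi_n)\to\sup_I(y-\Psi).
\end{equation}
The lower bound is immediate, and so is the upper bound when $s_*>M$. When $s_*\le M$, points beyond $s_*+\varepsilon$ eventually do not contribute. On $[s_*-\varepsilon,s_*+\varepsilon]$ we use $\Psi_n(s)\ge\Psi_n(s_*-\varepsilon)$ and the continuity of $y$, and then let $\varepsilon\downarrow0$.

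Take an almost sure representation of \eqref{noise2}. Let $\Gamma_b$ be the function of Lemma~\ref{lem-root} for $Z^b$ restricted to $|i|\le Mm$. The central entry is negligible after scaling. By \eqref{supconv}, for every $c$,
\[
m^{-1/2}\,\Gamma_b(c/\sqrt m)\to\mathcal L_b(c)-\mathcal R_b(c),
\]
where
\begin{align*}
\mathcal L_b(c)&=\sup_{s\in I}\Big\{\frac{V^b(s)-W(s)}{\sqrt2}-\Psi(s)-cs\Big\},\\
\mathcal R_b(c)&=\sup_{s\in I}\Big\{-\frac{V^b(s)+W(s)}{\sqrt2}-\Psi(s)+cs\Big\}.
\end{align*}
Brownian motion exceeds every line through the origin at arbitrarily small times, and $\Psi(s)\le s$ for $s<1$. So almost surely $\mathcal L_b(c)>0$ for all $c$. The function $\mathcal L_b$ is also convex, with limit $0$ at $+\infty$ and limit $\infty$ at $-\infty$. It is therefore continuous and strictly decreasing. In the same way, $\mathcal R_b$ increases continuously and strictly from $0$ to $\infty$. Thus $\mathcal L_b-\mathcal R_b$ has a unique zero $\tau_b$, and $\sqrt m\,T_{b,Mm}\to\tau_b$.

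The $\tau_b$ are the same function of $(V^b,W)$, so they are i.i.d.\ given $W$. Replacing $V^b(s)$ by $V^b(s)+\sqrt2\,us$ on $[0,M]$ adds $u$ to $\tau_b$. By the Cameron--Martin theorem, the conditional law of $\tau_b$ is equivalent to each of its translates. If it had one atom, every real number would be an atom, which is impossible. This proves \eqref{claim}.

\subsection{Uniformity and independence of the pivots}

Let $U_j=\Fhat_j(|\phat_j(x)-\varphi_j(x)|)=\P(|T_1|\le|T_0|\mid\data)$. By conditional independence,
\[
\E\,U_j^B=\P\big(|T_b|\le|T_0|\text{ for }b=1,\dots,B\big).
\]
The variables $|\tau_0|,\dots,|\tau_B|$ in \eqref{claim} are exchangeable and almost surely distinct. The corresponding probability for the localized fits therefore tends to $1/(B+1)$, for every $M$. By Proposition~\ref{prop-local}, $\E\,U_j^B\to1/(B+1)$. These are the moments of the uniform law.

Passing from $\phat_j-\varphi_j$ to $\fhat_j-f_j^*$ subtracts the mean of all $n$ errors. This changes $\sqrt m\,T_0$ by $O_p(\sqrt{m/n_j})=o_p(1)$, so the argument is unaffected.

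For the joint statement, choose a common subsequence and draw the reflected samples independently for different $j$. Apart from $\shat$, the localized fits for coordinate $j$ use only the errors in a slab of $2Mm_j+1$ strips. In each of these strips, the fraction of observations that lie in another slab is at most $\sum_{l\ne j}(2Mm_l+1)/n_l\to0$. For each $j$ separately, replace these shared errors by independent copies. By Kolmogorov's inequality, the partial sums of the $\xi_i$ in slab $j$ change by $o_p(\sqrt{m_j})$ uniformly. After the replacement, the $d$ noise arrays are independent.

Hence \eqref{claim} holds jointly in $j$, with independent limits. As above,
\[
\E\prod_{j=1}^dU_j^{B_j}\to\prod_{j=1}^d\frac1{B_j+1}
\]
for all nonnegative integers $B_j$. This proves the theorem.\qed

\section{Proofs of the finite-sample and inference results}\label{app-finite}

We keep the notation of Appendix~\ref{app-pivot}.

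\subsection{Proof of Theorem~\ref{thm-finite}}

Let $D_i=Z_i-Z_{-i}$, $V_0=Z_0$ and $V_i=(Z_i+Z_{-i})/\sqrt2$ for $1\le i\le K$. The vectors $D$ and $V$ are independent. The vector $V$ is Gaussian with identity covariance and mean $(0,A_1,\dots,A_K)/\sqrt2$. Let $\P_0$ be the law obtained by setting this mean to zero and leaving the law of $D$ unchanged. For $t\le K$, put
\[
U^{(t)}=\P\big(|T_{1,t}|\le|T_{0,t}|\ \big|\ \data\big).
\]
Under $\P_0$, the variables $T_{0,t}$ and $T_{1,t}$ are i.i.d.\ and atomless given $D$. Hence $U^{(t)}$ is exactly uniform under $\P_0$. Taking $t=K$ proves (a).

For (b), let $t_l=2^l-1$ and $p_l=\min\{1,4\eta(h_l)^4\}$.

\emph{Step 1: localization.} Let $l\le L$. Consider a Gaussian vector with identity covariance and mean $\theta$ or $\theta^1$, on any index interval containing $[-t_l,t_l]$. We claim that its block leaves $[-t_l,t_l]$ with probability at most $p_l$.

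Put $k=2^l$ and $v=\lfloor k/3\rfloor$. By the min--max formulas, the fit at $0$ is at most the largest average over intervals $[i,v]$ with $i\le0$. The fit at $k$ is at least the smallest average over intervals $[k-v,i]$ with $i\ge k$. All these intervals contain at least $k/3$ indices. The means at $k-v$ and $v$ differ by at least $y=\sqrt{n_{-j}}\,\gamma(h_l)/\sigma$. For $\theta^1$, this holds because its increments are averages of right and left increments of $\theta$.

If the two fits agree, one of the two extremal noise averages must deviate by at least $y/2$. By Lemma~\ref{lem-max}, this has probability at most $2\exp(-ky^2/24)=2\eta(h_l)^4$. The index $-k$ is treated in the same way, which proves the claim.

The reflected sample is unconditionally Gaussian with mean $\theta^1$ and identity covariance, under both $\P$ and $\P_0$. Let $U'$ be a pivot computed on a larger window: either $U^{(t_{l+1})}$ under $\P_0$, or $U$ under $\P$. Let $\pi$ be the conditional probability that enlarging the window changes the reflected fit. By the claim and Lemma~\ref{lem-root}, $\pi$ has mean at most $p_l$. If enlarging the window does not change the original fit, then $|U'-U^{(t_l)}|\le\pi$. By Markov's inequality,
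\begin{equation}\label{close}
|U'-U^{(t_l)}|\le\sqrt{p_l}\quad\text{outside an event of probability at most }2\sqrt{p_l}.
\end{equation}

\emph{Step 2: cancellation of the first-order term.} Let $\chi_l=\frac12\sum_{i=1}^{t_l}A_i^2$. The likelihood ratio of $\P$ to $\P_0$ on the window $[-t_l,t_l]$ is $\exp(S-\chi_l/2)$, where $S$ is linear in $V$ and is $N(0,\chi_l)$ under $\P_0$.

The map $V\mapsto-V$ sends $Z_i$ to $-Z_{-i}$. It preserves $\P_0$ and $D$, and it changes the sign of $T_{0,t}$. So it leaves every $U^{(t)}$ unchanged. For a bounded function $H$ of the window that is invariant under this map,
\[
\E H-\E_0H=\E_0\big[H\,(e^{-\chi_l/2}\cosh S-1)\big].
\]
Since $\E_0(e^{-\chi_l/2}\cosh S-1)^2=\cosh\chi_l-1$, we obtain
\begin{equation}\label{second}
|\E H-\E_0H|\le\chi_l\,(\E_0H^2)^{1/2}\qquad\text{whenever }\chi_l\le1 .
\end{equation}

\emph{Step 3: summation over scales.} Fix $u\in[0,1]$ and put $I_l=\ind\{U^{(t_l)}\le u\}$. Let $L'$ be the largest $l\le L$ with $\chi_l\le1$. It exists because $\chi_0=0$. We have $\E I_0=u$, and $\E_0I_l=u$ for all $l$. By \eqref{close} and uniformity under $\P_0$, we have $\E_0(I_{l+1}-I_l)^2\le4\sqrt{p_l}$. Applying \eqref{second} to these differences gives
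\[
|\E I_{L'}-u|\le2\sum_{l<L'}p_l^{1/4}\chi_{l+1}.
\]

On the window $[-t_{L'},t_{L'}]$, the likelihood ratio has second moment at most $e$. So \eqref{close} and the Cauchy--Schwarz inequality give
\begin{align*}
|\P(U\le u)-\E I_{L'}|
&\le2\sqrt{p_{L'}}+\P\big(|U^{(t_{L'})}-u|\le\sqrt{p_{L'}}\big)\\
&\le2\sqrt{p_{L'}}+\big(2e\sqrt{p_{L'}}\big)^{1/2}\le5p_{L'}^{1/4}.
\end{align*}
If $L'<L$, then $\chi_{L'+1}>1$. Thus in every case
\[
|\P(U\le u)-u|\le5\sum_{l<L}p_l^{1/4}\min\{1,\chi_{l+1}\}+5p_L^{1/4}.
\]
Finally, $p_l^{1/4}\le\sqrt2\,\eta(h_l)$ and $\chi_{l+1}\le nh_l\overline A(2h_l)^2/\sigma^2$.\qed

\subsection{Proof of Corollary~\ref{cor-rate}}

Constants here may depend on $(f,x,\sigma,\nu)$. Choose $0<h_*<x\wedge(1-x)$ and $c'>0$ such that $\gamma(h)\ge c'h^\alpha$ and $\overline A(h)\le Ch^{\alpha+\nu}$ for $h\le h_*$. For $n_j\ge1/h_*$, choose $L$ with $h_L\in(h_*/2,h_*]$. Then $2^L\le K$, and $\eta(h_L)$ is exponentially small in $n$.

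With $y_l=nh_l^{2\alpha+1}$, the sum in Theorem~\ref{thm-finite}(b) is at most
\[
Cn^{-2\nu/(2\alpha+1)}\sum_l y_l^{1+2\nu/(2\alpha+1)}e^{-c''y_l}
\]
for some $c''>0$. The $y_l$ form a geometric sequence with ratio $2^{2\alpha+1}$, so the last sum is bounded uniformly in $y_0$.\qed

\subsection{Proof of Theorem~\ref{thm-ci}}

(a) The interval covers exactly when the pivot is at most $1-\delta$. Apply Theorem~\ref{thm-pivot}.

(b) We have $m-1\le K$. Fix the right endpoint at $m-1$ in the min--max formula and use the first inequality in \eqref{normalized}. This gives
\[
T_1\le m^{-1/2}+\frac1m\Big|\sum_{i=0}^{m-1}\xi^1_i\Big|+\sup_{k\ge0}\frac1{m+k}\Big|\sum_{i=1}^k\xi^1_{-i}\Big|,
\]
and a symmetric lower bound holds. By Lemma~\ref{lem-max},
\begin{equation}\label{moment}
\E\big[T_1^2\,\ind\{\shat\le2\sigma\}\big]\le C/m .
\end{equation}
Since $\delta\,(\qhat_j/\rho_{n,j})^2\le\E(mT_1^2\mid\data)$, we get $\qhat_j=O_p(\rho_{n,j})$.

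For the converse, \eqref{scale} shows that on at least one side, say the right, either the index $m$ is not in the design or $\theta_m\ge1/(2\sqrt m)$. Replace $\theta_i$ by $\max\{\theta_i,1/(2\sqrt m)\}$ for $i\ge0$. The new sequence is nondecreasing. At most $m$ entries change, each by at most $1/(2\sqrt m)$, and $\theta_0$ changes by exactly that amount. Undoing the normalization, and absorbing the mean of the change into the intercept, gives the required model.

(c) When $f'(x)>0$, \eqref{scale} gives $m\asymp\max\{1,n_jn^{-1/3}\}$, so $\rho_{n,j}\asymp w_{n,j}$. By \eqref{claim} and Proposition~\ref{prop-local}, $\sqrt m\,T_0$ and $\sqrt m\,T_1$ have the same subsequential limit laws. Hence \eqref{ren} implies $T(Y^\circ)/w_{n,j}\rightsquigarrow\mathbb D_j$. This sequence is uniformly integrable by \eqref{moment}. For every $t\ge0$,
\[
\qhat_j\le t+\delta^{-1}\E\big[(|T(Y^\circ)|-t)_+\mid\data\big],
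\]
because $|T(Y^\circ)|\ge\qhat_j$ with conditional probability $\delta$. Take $t=c_\delta w_{n,j}$, take expectations, and pass to the limit.\qed

\subsection{Proof of Proposition~\ref{prop-impossible}}

The case $c=0$ is assumed, so fix $c\ne0$. For $\varepsilon>0$, let $k_\varepsilon(s)=c(1-|s|/\varepsilon)_+$. Keep the other components fixed, and consider the main effects
\[
\varphi^{\lambda}(y)=y+n^{-1/3}\big\{(1-\lambda)k_{4|c|}+\lambda k_\varepsilon\big\}\big(n^{1/3}(y-x)\big),\qquad\lambda\in\R.
\]
They need not be monotone, but each defines a Gaussian law $\P_\lambda$ for the data. All take the value $x+cn^{-1/3}$ at $x$. Put $\pi_n(\lambda)=\P_\lambda(x+cn^{-1/3}\in J_n)$.

The function $k_{4|c|}$ has Lipschitz constant $1/4$. So $\varphi^\lambda\in\mathcal L$ for all $\lambda$ in a neighborhood of $0$ that does not depend on $n$. On that neighborhood, $\pi_n(\lambda)\to1-\delta$.

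Since $n_j/n^{1/3}\to\infty$, a perturbation $n^{-1/3}k(n^{1/3}(\cdot-x))$ with $k$ continuous and compactly supported has squared norm over the design tending to $\int k^2$. Therefore
\[
\pi_n(\lambda)=\E_0\big[\ind\{x+cn^{-1/3}\in J_n\}\exp(\lambda S_n-\lambda^2v_n/2)\big],
\]
where $S_n\sim N(0,v_n)$ under $\lambda=0$ and $v_n$ is bounded. This formula extends $\pi_n$ to an entire function with $|\pi_n(\lambda)|\le\exp(v_n|\lambda|^2/2)$. By Vitali's convergence theorem, $\pi_n(1)\to1-\delta$.

The total variation distance between $\P_1$ and the law under the identity function is at most $\|k_\varepsilon\|_2/\sigma+o(1)$. Letting $\varepsilon\downarrow0$ proves the first assertion. Integrating over $c$ and using Fatou's lemma proves the second.\qed

\section{Proof of Theorem~\ref{thm-M}}\label{app-M}

Subtracting $g(X_i,\theta_0)$ from each summand does not change $p_n$, so assume $g(\cdot,\theta_0)=0$. Write $\mathbb M_n^\circ(\theta,s)=n^{-1}\sum_ig(X_i,\theta+\epsilon_is)$.

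\emph{Step 1: localization and diameter.} Given the signs, the observations with $\epsilon_i=1$ and those with $\epsilon_i=-1$ are two i.i.d.\ samples. With probability tending to one, both have size at least $n/3$. Apply Assumption~\ref{ass-M}(i) to each. The larger of $|\theta+s-\theta_0|$ and $|\theta-s-\theta_0|$ is at least $\max\{|\theta-\theta_0|,|s|\}$. Hence, simultaneously for all admissible $\theta$ and $s$,
\begin{equation}\label{envelope}
\mathbb M_n^\circ(\theta,s)\le r_n^{-a}\,\Xi_n-\frac c3\max\{|\theta-\theta_0|,|s|\}^a,\qquad \Xi_n=O_p(1).
\end{equation}
Since $\sup_\Theta\mathbb M_n\ge0$, this gives
\[
\sup_{|\theta-\theta_0|>R/r_n}p_n(\theta)\le\P(\Xi_n\ge cR^a/3\mid\data).
\]
Markov's inequality now proves the bound on $\mathcal C_n$.

By \eqref{envelope} and (i), restricting the suprema of $\mathbb M_n^\circ(\theta_0,s)$ and $\mathbb M_n(\theta_0+s)$ to $|s|\le R/r_n$ changes them with a probability whose limit superior tends to zero as $R\to\infty$.

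\emph{Step 2: exchangeability.} Draw $B$ independent sign vectors. Group the observations by their sign pattern $e\in\{-1,1\}^B$, and put $\pi=2^{-B}$. Given the signs, the groups are independent i.i.d.\ samples, and their relative sizes converge in probability to $\pi$. Define
\[
Q_e(s)=\frac{r_n^a}{n}\sum_{i\text{ in group }e}g(X_i,\theta_0+s/r_n).
\]
Put $\lambda=\pi^{1/(2(a-\kappa))}$. By (ii), the $Q_e$ converge jointly to independent copies of $\pi\lambda^{-a}(G-\Psi)(\lambda\,\cdot)$. By homogeneity, these may be written as $\sqrt\pi\,G_e-\pi\Psi$, with independent copies $G_e$ of $G$.

Set $e_0=1$. The rescaled original criterion ($b=0$) and the $B$ randomized criteria at $\theta_0$ are $\sum_eQ_e(e_bs)$ for $b=0,\dots,B$.

The covariance of $G$ is $\{\Lambda(s)+\Lambda(t)-\Lambda(s-t)\}/2$, which is invariant under $(s,t)\mapsto(-s,-t)$. Its even and odd parts $G^{\rm ev}$ and $G^{\rm odd}$ are therefore uncorrelated, and hence independent. Since $\Psi$ is even, the $B+1$ criteria converge jointly to $H+O_b$, where
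\[
H=\sqrt\pi\sum_eG_e^{\rm ev}-\Psi,\qquad O_b=\sqrt\pi\sum_ee_b\,G_e^{\rm odd}.
\]
We have $\pi\sum_ee_be_{b'}=\ind\{b=b'\}$. Thus $O_0,\dots,O_B$ are independent copies of $G^{\rm odd}$, independent of $H$. The maxima $S_b=\max_{|s|\le R}\{H(s)+O_b(s)\}$ are therefore i.i.d.\ given $H$.

\emph{Step 3: absence of ties.} Condition on $H$, and let $h_*$ be its maximum on the ball $|s|\le R$. By parity, $S_0=\max_{|s|\le R}\{H(s)+|O_0(s)|\}\ge h_*$.

The variable $S_0$ is a convex function of $O_0$, and Gaussian measures are log-concave \citep{borell1974}. So $u\mapsto\P(S_0\le u\mid H)$ is log-concave. It is positive for $u>h_*$, because a centered Gaussian measure on a separable Banach space charges every ball around zero. Hence it is continuous on $(h_*,\infty)$, and the only possible atom is $h_*$.

If $H$ attains its maximum at some $s\ne0$, then $\Var O_0(s)=\Lambda(2s)/4>0$, and $S_0>h_*$ almost surely. Otherwise $h_*=H(0)=0$. Unconditionally, $H+O_0$ has the law of $G-\Psi$. Along a line through the origin, $G$ is a multiple of two-sided fractional Brownian motion of index $\kappa$, or a nonzero random linear function if $\kappa=1$. In the first case the law of the iterated logarithm applies. Since $a>\kappa$, in both cases $G-\Psi$ almost surely takes positive values arbitrarily near the origin. So $S_0>0$ almost surely, and again there is no atom.

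Thus $S_0,\dots,S_B$ are exchangeable and almost surely distinct, and $\P(S_b\ge S_0\text{ for all }b)=1/(B+1)$ for every $R$. By Step~1, $\E\,p_n(\theta_0)^B\to1/(B+1)$ for every $B$. This proves the uniform limit.\qed

\section{Technical lemmas}\label{app-tech}

We use two standard facts about the isotonic regression $\widehat z$ of a vector $z$ \citep[Chapter~1]{robertson1988}. First, $\widehat z_i$ equals both the min--max and the max--min of the averages of $z$ over intervals containing $i$, with the maximum taken over left endpoints. Second, the sums $H_k=\sum_{i\le k}(z_i-\widehat z_i)$ are nonnegative and vanish at the right end of each constant piece of $\widehat z$.

The next lemma is a form of the switching relation used by \citet{ren2026}.

\begin{lemma}\label{lem-root}
The value $T(z)$ is the unique zero of the continuous, strictly decreasing function
\[
\Gamma(c)=z_0-c+\max_{\ell\ge0}\sum_{i=1}^\ell(z_{-i}-c)-\max_{r\ge0}\sum_{i=1}^r(c-z_i).
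\]
It is unchanged when $z$ is restricted to an interval containing its block. As a function of $z_0$, it is a strictly increasing bijection of $\R$. It changes sign under $z_i\mapsto-z_{-i}$. It extends continuously to vectors with $z_i=+\infty$ for some $i>0$ or $z_i=-\infty$ for some $i<0$.
\end{lemma}

\begin{proof}
Let $c=T(z)$. Since $\widehat z$ is nondecreasing,
\[
\sum_{i=-\ell}^0(z_i-c)\le H_0-H_{-\ell-1}\le H_0,\qquad
\sum_{i=1}^r(c-z_i)\le H_0-H_r\le H_0 .
\]
Equality holds throughout when $-\ell$ and $r$ are the endpoints of the block. Thus $\Gamma(c)=0$, and this remains true after restriction to an interval containing the block. The other statements follow from the formula for $\Gamma$, which is jointly continuous in $(z,c)$ on the extended domain and has slope at most $-1$ in $c$.
\end{proof}

\begin{lemma}\label{lem-max}
Let $S_k$ be the partial sums of independent centered variables with variances at most one. For integers $t\ge1$ and $y>0$,
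\[
\P\Big(\max_{k\le t}|S_k|>y\Big)\le\frac t{y^2},\qquad
\P\Big(\sup_{k\ge t}\frac{|S_k|}k>y\Big)\le\frac2{ty^2},\qquad
\E\sup_{k\ge0}\frac{S_k^2}{(t+k)^2}\le\frac Ct .
\]
If the variables are standard normal, then $\P(\sup_{k\ge t}S_k/k\ge y)\le e^{-ty^2/2}$.
\end{lemma}

\begin{proof}
The first two bounds are the Kolmogorov and H\'ajek--R\'enyi inequalities. For the third, apply Doob's $L_2$ inequality on $k\le t$ and on each range $2^lt<k\le2^{l+1}t$, and sum the geometric series. For the last, apply the maximal inequality to the nonnegative martingale $\exp(yS_k-ky^2/2)$.
\end{proof}

\begin{thebibliography}{99}

\bibitem[Abrevaya and Huang(2005)]{abrevaya2005}
J.~Abrevaya and J.~Huang. On the bootstrap of the maximum score estimator. \emph{Econometrica}, 73, 2005.

\bibitem[Andrews and Mikusheva(2016)]{andrews2016}
I.~Andrews and A.~Mikusheva. Conditional inference with a functional nuisance parameter. \emph{Econometrica}, 84, 2016.

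\bibitem[Bacchetti(1989)]{bacchetti1989}
P.~Bacchetti. Additive isotonic models. \emph{J. Amer. Statist. Assoc.}, 84, 1989.

\bibitem[Banerjee and Wellner(2001)]{banerjee2001}
M.~Banerjee and J.~A. Wellner. Likelihood ratio tests for monotone functions. \emph{Ann. Statist.}, 29, 2001.

\bibitem[Borell(1974)]{borell1974}
C.~Borell. Convex measures on locally convex spaces. \emph{Ark. Mat.}, 12, 1974.

\bibitem[Cai et~al.(2013)]{cai2013}
T.~T. Cai, M.~G. Low and Y.~Xia. Adaptive confidence intervals for regression functions under shape constraints. \emph{Ann. Statist.}, 41, 2013.

\bibitem[Canay et~al.(2017)]{canay2017}
I.~A. Canay, J.~P. Romano and A.~M. Shaikh. Randomization tests under an approximate symmetry assumption. \emph{Econometrica}, 85, 2017.

\bibitem[Cattaneo et~al.(2020)]{cattaneo2020}
M.~D. Cattaneo, M.~Jansson and K.~Nagasawa. Bootstrap-based inference for cube root asymptotics. \emph{Econometrica}, 88, 2020.

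\bibitem[Cattaneo et~al.(2024)]{cattaneo2024}
M.~D. Cattaneo, M.~Jansson and K.~Nagasawa. Bootstrap-assisted inference for generalized Grenander-type estimators. \emph{Ann. Statist.}, 52, 2024.

\bibitem[Chernoff(1964)]{chernoff1964}
H.~Chernoff. Estimation of the mode. \emph{Ann. Inst. Statist. Math.}, 16, 1964.

\bibitem[Delgado et~al.(2001)]{delgado2001}
M.~A. Delgado, J.~M. Rodr\'iguez-Poo and M.~Wolf. Subsampling inference in cube root asymptotics with an application to Manski's maximum score estimator. \emph{Econom. Lett.}, 73, 2001.

\bibitem[Deng et~al.(2021)]{deng2021}
H.~Deng, Q.~Han and C.-H. Zhang. Confidence intervals for multiple isotonic regression and other monotone models. \emph{Ann. Statist.}, 49, 2021.

\bibitem[Guntuboyina and Sen(2018)]{guntuboyina2018}
A.~Guntuboyina and B.~Sen. Nonparametric shape-restricted regression. \emph{Statist. Sci.}, 33, 2018.

\bibitem[Han and Kato(2022)]{han2022}
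Q.~Han and K.~Kato. Berry--Esseen bounds for Chernoff-type nonstandard asymptotics in isotonic regression. \emph{Ann. Appl. Probab.}, 32, 2022.

\bibitem[Kim and Pollard(1990)]{kim1990}
J.~Kim and D.~Pollard. Cube root asymptotics. \emph{Ann. Statist.}, 18, 1990.

\bibitem[Kuchibhotla et~al.(2024)]{kuchibhotla2024}
A.~K. Kuchibhotla, S.~Balakrishnan and L.~Wasserman. The HulC: confidence regions from convex hulls. \emph{J. R. Stat. Soc. Ser. B}, 86, 2024.

\bibitem[Lehmann and Romano(2005)]{lehmann2005}
E.~L. Lehmann and J.~P. Romano. \emph{Testing Statistical Hypotheses}, third edition. Springer, 2005.

\bibitem[Mallick et~al.(2023)]{mallick2023}
S.~Mallick, S.~Sarkar and A.~K. Kuchibhotla. Generalized asymptotic limit theory and inference for isotonic regression. arXiv:2310.20058, 2023.

\bibitem[Manski(1975)]{manski1975}
C.~F. Manski. Maximum score estimation of the stochastic utility model of choice. \emph{J. Econometrics}, 3, 1975.

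\bibitem[Ren(2026)]{ren2026}
H.~Ren. Statistical inference for additive monotone models under the fixed lattice design. arXiv:2609.08448, 2026.

\bibitem[Robertson et~al.(1988)]{robertson1988}
T.~Robertson, F.~T. Wright and R.~L. Dykstra. \emph{Order Restricted Statistical Inference}. Wiley, 1988.

\bibitem[Romano(1990)]{romano1990}
J.~P. Romano. On the behavior of randomization tests without a group invariance assumption. \emph{J. Amer. Statist. Assoc.}, 85, 1990.

\bibitem[Sen et~al.(2010)]{sen2010}
B.~Sen, M.~Banerjee and M.~Woodroofe. Inconsistency of bootstrap: the Grenander estimator. \emph{Ann. Statist.}, 38, 2010.

\bibitem[Tang et~al.(2012)]{tang2012}
R.~Tang, M.~Banerjee and M.~R. Kosorok. Likelihood based inference for current status data on a grid: a boundary phenomenon and an adaptive inference procedure. \emph{Ann. Statist.}, 40, 2012.

\bibitem[Wright(1981)]{wright1981}
F.~T. Wright. The asymptotic behavior of monotone regression estimates. \emph{Ann. Statist.}, 9, 1981.

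\end{thebibliography}

\end{document}
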